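# Lower bounds for estimating the condition number of Chebyshev filtered vectors, with application to the ChASE estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ChASE library selects the QR algorithm for a block of $\ell$ Chebyshev filtered vectors from an estimate $|\rho_1|^m$ of its condition number, due to Di Napoli and Wu. We determine the worst-case precision of this estimate for real symmetric matrices of order $n$. We assume exact arithmetic, a Gaussian start, one degree $m$ with $L=\log n\le m\le n$, no locking, and a filter interval that begins at the largest Ritz value. Let $k_0\approx\log_2\log_2(m/L)$. Apart from a factor of at most two, the overestimation after $k$ iterations has logarithm $O(L(m/L)^{2^{-k}})$ for $1\le k\le k_0$, and $O(L/(k-k_0))$ for $k_0<k\le n$. Both orders are attained for large $n$, $4\le\ell\le n^{1/10}$ and $k\le n^{1/40}$. If also $k\le k_0-6$, the order cannot be improved by any estimator that works from the Ritz values, the residual norms, all earlier triangular factors and $\ell/2$ adaptive products with the Gram matrix of the filtered block.

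## 1. Introduction

Chebyshev filtered subspace iteration computes the lowest eigenpairs of a symmetric matrix by repeating three steps: a polynomial filter, an orthonormalization and a Rayleigh–Ritz projection. On parallel machines the orthonormalization is best done by a variant of CholeskyQR, and each variant is reliable only up to a certain condition number [6]. A solver that switches between them needs to know this number in advance.

Di Napoli and Wu [5] estimate it by $|\rho_1|^m$, where $m$ is the degree and $|\rho_1|^{-1}$ is the convergence ratio of the lowest eigenpair. In their experiments the estimate is often within a factor of two of the truth, but in the first iterations it can be too large by four orders of magnitude. This raises two questions. How large can the overestimation be at a given iteration? Could it be removed by using more of what the solver has computed?

For a single degree and no locking, we answer the first question up to constants in the exponent. We answer the second in the negative for an initial phase of about $\log_2\log_2(m/\log n)$ iterations. In this phase a block of condition number at most two can be indistinguishable, from the solver's data, from one of condition number at least $|\rho_1|^{0.99m}$.

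### 1.1. Conditioning of filtered vectors: earlier work

Rutishauser [12] already limited the degree to keep the filtered vectors numerically independent. Levitt and Torrent [10] express such a limit through the value of the filter at the lowest eigenvalue. The estimate $|\rho_1|^m$ was announced in [16] and analyzed, as an upper bound, in [5]. For rational filters with a pole near an eigenvalue, Horning and Nakatsukasa [7] study how the conditioning of the block changes between the first and second iteration. We know of no earlier bound on the overestimation along a run of the Chebyshev iteration, and of no lower bound for competing estimators.

Several of our tools come from randomized linear algebra.

- Gap-free eigenvalue bounds from a random start go back to Kuczyński and Woźniakowski [9]; see [11] for block methods.
- Hiding an extreme eigenvalue behind eigenvalues of high multiplicity is a standard device in lower bounds for Krylov methods, as in [1].
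- The difficulty of learning the smallest eigenvalue or the rank of a Wishart matrix from matrix–vector products is due to Braverman, Hazan, Simchowitz and Woodworth [2] and to Swartworth and Woodruff [14].
- The comparison of Wishart and Gaussian matrices in total variation is due to Jiang and Li [8] and to Bubeck, Ding, Eldan and Rácz [3].

What we add is an analysis of the feedback between the Ritz values and the filter interval. It leads to a spectrum in which an eigenvalue stays hidden through $k$ adaptively chosen filters and then dominates the next one.

### 1.2. Subspace iteration with an updated filter interval

Let $A$ be real symmetric of order $n\ge3$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Fix a block size $\ell<n$ and a bound $\beta\ge\lambda_n$ with $\beta>\lambda_\ell$. For a *cut* $\alpha<\beta$, the filter that damps $[\alpha,\beta]$ is

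$$p_\alpha(\lambda)=C_m\Big(1+2\,\frac{\alpha-\lambda}{\beta-\alpha}\Big),$$

where $C_m$ is the Chebyshev polynomial of degree $m$. Let $\Omega\in\mathbb R^{n\times\ell}$ have independent standard normal entries. We factor $\Omega=V_0R_0$ and, for $k=0,1,\dots$, set

$$\alpha_k=\lambda_{\max}(V_k^TAV_k),\qquad p_k=p_{\alpha_k},\qquad Y_k=p_k(A)V_k=V_{k+1}R_{k+1}.\tag{1.1}$$

All factorizations are thin QR factorizations with positive diagonal, and arithmetic is exact. The rotation to Ritz vectors is omitted because it changes neither subspaces nor singular values. Taking the largest Ritz value as the cut is the rule used in [17] and in ChASE [15, Algorithm 1]. The library obtains its very first cut from Lanczos runs, whereas (1.1) uses the same rule throughout.

Let $|\rho_1|=\tau+\sqrt{\tau^2-1}$, where $\tau=1+2(\alpha_k-\lambda_1)/(\beta-\alpha_k)$. We compare

$$\kappa_k=\frac{\sigma_{\max}(Y_k)}{\sigma_{\min}(Y_k)}\qquad\text{with}\qquad\widehat\kappa_k=p_k(\lambda_1)=\frac{|\rho_1|^m+|\rho_1|^{-m}}2 .$$

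Since $\widehat\kappa_k\le|\rho_1|^m<2\widehat\kappa_k$, this is the estimate of [5] with a factor of at most two removed. For other matrices we write $\operatorname{cond}$ for the 2-norm condition number.

### 1.3. Precision of the estimate and limits to its improvement

Put $L=\log n$, and let $k_0$ be the smallest integer $j\ge0$ with $(m/L)^{2^{-j}}\le2$. The overestimation is governed by

$$\Phi_k=\begin{cases}L\,(m/L)^{2^{-k}},&0\le k\le k_0,\\[2pt] L/(k-k_0),&k>k_0.\end{cases}$$

**Theorem 1.1.** *Let $1\le m\le n$. For every $A$ as above, with probability at least $1-4/n$, iteration (1.1) satisfies*

$$0\le\log(\widehat\kappa_k/\kappa_k)\le10^3\,\Phi_k\qquad\text{for all }1\le k\le n.$$

No spectral gap is assumed. In particular, once $k-k_0\gg\log n$, the ratio $|\rho_1|^m/\kappa_k$ is at most $2+o(1)$.

To state the lower bounds we specify what a competing estimator may use.

**Definition 1.2.** Fix an integer $d\ge2$. The *record* at iteration $k$ consists of $n,\ell,m,\beta$, the exact values $\lambda_1,\lambda_n$, and the matrices

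$$R_j,\qquad V_j^TA^aV_j\qquad(0\le j\le k,\ 1\le a\le d).$$

A *probe* with $y\in\mathbb R^\ell$ returns $V_k^Tf(A)V_k\,y$ for every polynomial $f$. An *estimator* is a possibly randomized procedure that reads the record, makes adaptively chosen probes and returns a number. Its *transcript* consists of the record, the probes, their answers and the output.

The record determines all Ritz values and residual norms up to iteration $k$, the value $|\rho_1|$, and the exact numbers $\kappa_0,\dots,\kappa_{k-1}$. Taking $f=p_k^2$ shows that a probe yields $Y_k^TY_ky$, so $\ell$ probes determine $\kappa_k$.

All lower bounds are stated for

$$n\to\infty,\qquad d\text{ fixed},\qquad4\le\ell\le n^{1/10},\qquad L\le m\le n.\tag{1.2}$$

Terms $o(1)$ are uniform in $\ell,m,k$, and *with high probability* means with probability $1-o(1)$. Our main result is the following.

**Theorem 1.3.** *Assume (1.2) and $1\le k\le k_0-6$. There are diagonal matrices $A^{\rm ill}$, $A^{\rm fair}$, $A^{\rm well}$, all with $\lambda_1=0$ and $\lambda_n=\beta=1$, for which the following hold at iteration $k$.*

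1. *With high probability, $|\rho_1|^m\ge\exp(\Phi_k/4000)$ for each of them, and*
$$\kappa_k\ge|\rho_1|^{0.99m}\ \text{ for }A^{\rm ill},\qquad\kappa_k\le\ell L\ \text{ for }A^{\rm fair},\qquad\kappa_k\le2\ \text{ for }A^{\rm well}.$$
2. *The records of $A^{\rm ill}$ and $A^{\rm well}$ are at total variation distance $o(1)$.*
3. *For any estimator with $t\le\ell/2$ probes, the transcripts for $A^{\rm ill}$ and $A^{\rm fair}$ are at total variation distance at most $\sqrt{t/(2\ell)}+o(1)$.*

**Corollary 1.4.** *Under the same assumptions:*

1. *Suppose an estimator without probes returns an upper bound for $\kappa_k$ on $A^{\rm ill}$ with probability at least $1-\epsilon$. Then on $A^{\rm well}$, with probability at least $1-\epsilon-o(1)$, it returns at least $|\rho_1|^{0.99m}$ although $\kappa_k\le2$.*
2. *On one of $A^{\rm ill}$ and $A^{\rm fair}$, every estimator with at most $\ell/2$ probes is wrong by a factor of at least $\exp(\Phi_k/10^4)$ with probability at least $1/4-o(1)$.*

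In this range, then, the formula of [5] has the best possible order of logarithmic error among all estimators with at most $\ell/2$ probes. For the formula itself, Theorem 1.1 is also sharp in the later iterations.

**Theorem 1.5.** *Assume (1.2) and $1\le k\le n^{1/40}$. There is a diagonal matrix with $\lambda_1=0$ and $\lambda_n=\beta=1$ for which $\log(\widehat\kappa_k/\kappa_k)\ge c\,\Phi_k$ with high probability. Here $c>0$ is an absolute constant.*

The constants have not been optimized. The range in Theorem 1.3 is nonempty only for $m/L>2^{64}$. The theorem therefore describes the asymptotic dependence on the degree, and makes no numerical prediction for the degrees of at most 36 used in [5].

Section 2 collects properties of the filter and of Gaussian matrices. Section 3 proves Theorem 1.1. Section 4 constructs the examples and proves the lower bounds, and Section 5 concludes.

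## 2. Spectral properties of the filtered block

In this section we bound the filter near its cut, deduce bounds for the singular values of a filtered block, and state the probabilistic facts that we need. An increasing affine change of $A$ and $\beta$ leaves every $Y_k$ unchanged. We assume from now on that $\beta=1$ and $\lambda_\ell\ge0$.

### 2.1. Chebyshev polynomials near the cut

We have $|p_\alpha|\le1$ on $[\alpha,1]$. For $\lambda\le\alpha$,

$$p_\alpha(\lambda)=\cosh\gamma(\lambda),\qquad\gamma(\lambda)=2m\operatorname{arsinh}\sqrt{\frac{\alpha-\lambda}{1-\alpha}}.\tag{2.1}$$

In this range $p_\alpha(\lambda)$ is at least one, decreases with $\lambda$ and increases with $\alpha$. Hence

$$|p_\alpha(\lambda')|\le p_\alpha(\lambda)\qquad\text{if }\lambda\le\alpha\text{ and }\lambda\le\lambda'\le1.\tag{2.2}$$

**Lemma 2.1.** *Let $0\le\alpha<1$, $z=m\sqrt\alpha$ and $\varphi(z)=z^2/(1+z)$. Then:*

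1. *$p_\alpha(\lambda)^2\ge1+4m^2(\alpha-\lambda)/(1-\alpha)$ for $\lambda\le1$.*
2. *$p_\alpha(\lambda)/p_\alpha(0)\le\min\{(1-\lambda)^m,\ e^{-m^2\lambda/(1+z)}\}$ for $0\le\lambda\le\alpha$.*
3. *$p_\alpha(\lambda)/p_\alpha(0)\ge e^{-2m^2\lambda/z}$ for $\alpha>0$ and $0\le\lambda\le\alpha/2$.*
4. *$\log p_\alpha(0)\ge\varphi(z)$. If $\alpha\le1/2$, then also $\log p_\alpha(0)\le7\varphi(z)$.*

*Proof.* On $[-1,\infty)$ the polynomial $C_{2m}$ lies above its tangent $1+4m^2(\tau-1)$ at $\tau=1$. Indeed, $|C_{2m}'|\le4m^2$ on $[-1,1]$, and $C_{2m}$ is convex on $[1,\infty)$. Since $C_m^2=(1+C_{2m})/2$, statement 1 follows.

The other statements are trivial for $\alpha=0$, so let $\alpha>0$. Differentiating (2.1) gives

$$-(\log p_\alpha)'(\lambda)=\frac{m\tanh\gamma(\lambda)}{\sqrt{(\alpha-\lambda)(1-\lambda)}}.$$

On $[0,\alpha/2]$ this is at most $2m/\sqrt\alpha=2m^2/z$, which proves statement 3. At $\lambda=0$ it is at least $m^2/(1+z)$, because $\gamma(0)=2m\operatorname{artanh}\sqrt\alpha\ge z$ and $\tanh z\ge z/(1+z)$.

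The zeros $\zeta_1,\dots,\zeta_m$ of $p_\alpha$ lie in $(\alpha,1)$, and $p_\alpha(\lambda)/p_\alpha(0)=\prod_i(1-\lambda/\zeta_i)$. For $0\le\lambda\le\alpha$ each factor is positive and at most $\min\{1-\lambda,e^{-\lambda/\zeta_i}\}$. As $\sum_i1/\zeta_i=-(\log p_\alpha)'(0)$, we obtain statement 2.

Taking $\lambda=\alpha$ in statement 2 gives the lower bound in statement 4. If $\alpha\le1/2$, then $\gamma(0)\le2.5z$, and the upper bound follows from $\log\cosh u\le\min\{u,u^2/2\}$. ∎

### 2.2. Filtering a block of vectors

The derivation of the upper bound in [5] takes the projection of the block on the first $\ell$ eigenvectors to have condition number one. This need not hold for a general orthonormal block, so we verify the bound directly for iteration (1.1).

**Lemma 2.2.** *If $\alpha_k<1$, then:*

1. *$1\le\sigma_{\min}(Y_k)\le p_k(\lambda_\ell)$.*
2. *$\widehat\kappa_k\|V_k^Tx_1\|\le\sigma_{\max}(Y_k)\le\widehat\kappa_k$.*
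3. *$\lambda_\ell\le\alpha_{k+1}\le\alpha_k$.*

*Proof.* Every cut is at least $\lambda_\ell$ by the minimax principle. Let $v$ be a unit vector in the range of $V_k$. Then $v^T(A-\alpha_kI)v\le0$, so Lemma 2.1(1) gives $\|p_k(A)v\|\ge1$. Choosing $v$ orthogonal to $x_1,\dots,x_{\ell-1}$ and using (2.2) gives the upper bound in statement 1.

Statement 2 follows from $Y_k^Tx_1=\widehat\kappa_kV_k^Tx_1$ and $\|p_k(A)\|=\widehat\kappa_k$.

Finally, $(\lambda-\alpha_k)p_k(\lambda)^2\le\lambda-\alpha_k$ for all $\lambda\le1$. For every $v$ in the range of $V_k$, the Rayleigh quotient of $p_k(A)v$ is therefore at most $\alpha_k$. ∎

Let $X_\ell=[x_1,\dots,x_\ell]$ and $S_\ell=X_\ell^TV_0$. Almost surely $S_\ell$ is invertible, and then $\alpha_0<1$ because $\lambda_\ell<1$. By Lemma 2.2 the iteration is well defined and $\kappa_k\le\widehat\kappa_k$. We write

$$z_k=m\sqrt{\alpha_k},\qquad q_k(\lambda)=\prod_{j<k}\frac{p_j(\lambda)}{p_j(0)}.$$

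The range of $V_k$ is that of $q_k(A)\Omega$. Moreover $q_k\ge1$ on $(-\infty,0]$, and $|q_{k+1}|\le|q_k|\le1$ on $[0,1]$.

### 2.3. Gaussian and Wishart matrices

Let $G$ be an $N\times\ell$ standard Gaussian matrix. By [4, Theorem II.13], for $u>0$ and with probability at least $1-2e^{-u^2/2}$,

$$\sqrt N-\sqrt\ell-u\le\|Gy\|\le\sqrt N+\sqrt\ell+u\qquad\text{for all unit vectors }y.\tag{2.3}$$

If $N=\ell$, then by [13, Theorem 3.3],

$$\mathbb P(\|G^{-1}\|\ge u)\le2.35\sqrt\ell/u.\tag{2.4}$$

We write $\mathcal W_\ell(N)$ for the law of $G^TG$. A *GOE matrix* is a symmetric $\ell\times\ell$ matrix $Z$ with density proportional to $\exp(-\|Z\|_F^2/4)$. For a fixed symmetric $H$, the Kullback–Leibler divergence of $H+Z$ from $Z$ is $\|H\|_F^2/4$. Pinsker's inequality bounds the total variation distance by the square root of half the divergence.

The next two lemmas are versions of results in [3, 8] and in [2, 14], respectively. We include proofs to fix the quantitative form. In both, $\psi=\Gamma'/\Gamma$.

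**Lemma 2.3.** *For $N\ge2\ell$, the divergence of $\mathcal W_\ell(N)$ from the law of $NI+\sqrt NZ$ is $O(\ell^3/N)$.*

*Proof.* The two laws have the same mean and covariance, and the second is Gaussian. The divergence is thus the difference of their entropies. With $a_i=(N-i)/2$, the Wishart entropy is

$$\frac{\ell(\ell+1)}2\log2+\frac{\ell(\ell-1)}4\log\pi+\sum_{i=0}^{\ell-1}\Big[\log\Gamma(a_i)-\frac{N-\ell-1}2\,\psi(a_i)+\frac N2\Big].$$

By Stirling's formula and $\psi(a)=\log a-1/(2a)+O(a^{-2})$, the bracket equals

$$\frac{\ell-i}2\log\frac N2+\frac{i+1}2+\frac12\log2\pi+O(\ell^2/N).$$

The entropy is therefore $\frac{\ell(\ell+1)}4\log(2\pi eN)+\frac\ell2\log2+O(\ell^3/N)$. The first two terms are the Gaussian entropy. ∎

**Lemma 2.4.** *Let $t\le\min\{\ell,N-2\}$, and let a procedure observe $t$ adaptively chosen products $Wy$. Its observations for $W\sim\mathcal W_\ell(N)$ and for $W\sim\mathcal W_\ell(N-1)$, together with its own random choices, are at total variation distance at most $\sqrt{t/(4(N-t))}$.*

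*Proof.* By rotation invariance we may take the first vector to be the first coordinate vector. For $W\sim\mathcal W_\ell(N)$, the Bartlett decomposition gives

$$W=\begin{pmatrix}s&\sqrt s\,g^T\\\sqrt s\,g&gg^T+W'\end{pmatrix},$$

where $s\sim\chi^2_N$, $g$ is standard normal, $W'\sim\mathcal W_{\ell-1}(N-1)$, and the three are independent. The first product reveals $s$ and $g$. Each later product with $W$ can be computed from these and one product with $W'$. By induction, the observations are obtained from independent variables $\chi^2_N,\dots,\chi^2_{N-t+1}$ by a randomized map that does not depend on $N$.

The divergence of $\chi^2_{b+1}$ from $\chi^2_b$ is $\log\Gamma(\frac b2)-\log\Gamma(\frac{b+1}2)+\frac12\psi(\frac{b+1}2)$. By Taylor's theorem and $\psi'(x)\le x^{-1}+x^{-2}$, it is at most $\frac18\psi'(b/2)\le1/(2b)$ for $b\ge2$. Summing over $b=N-t,\dots,N-1$ and applying Pinsker's inequality proves the claim. ∎

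## 3. Bounding the overestimation from above

Lemma 2.2 shows two sources of overestimation. The cut may lie well above $\lambda_\ell$, and $x_1$ may be far from the current subspace. We treat them in this order. In this section $\lambda_\ell=0$, $\beta=1$ and $m\le n$.

### 3.1. The descent of the cut

**Proposition 3.1.** *If $\|S_\ell^{-1}\|\le n^3$, then:*

1. *$z_k\le6\Phi_k$ for $0\le k\le k_0$.*
2. *$\log p_k(0)\le420\,\Phi_k$ for $1\le k\le n$.*

*Proof.* Let $1\le k\le n$. A Ritz vector for $\alpha_k$ has the form $q_k(A)v$, with $v$ a unit vector in the range of $V_0$. Thus

$$\sum_a(\lambda_a-\alpha_k)\,q_k(\lambda_a)^2(x_a^Tv)^2=0.$$

The terms with $a\le\ell$ sum to at most $-\alpha_kn^{-6}$. Since the cuts do not increase, (2.2) gives $|q_k|\le q_k(\alpha_k)$ on $[\alpha_k,1]$. Consequently

$$\alpha_k\le n^6(1-\alpha_k)\,q_k(\alpha_k)^2.\tag{3.1}$$

Put $\Sigma_k=\sum_{j<k}(1+z_j)^{-1}$. Lemma 2.1(2) gives $q_k(\alpha_k)\le\exp(-z_k^2\Sigma_k)$, so $z_k\le n^4\exp(-z_k^2\Sigma_k)$. If $z_k\ge1/n$, it follows that

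$$z_k^2\,\Sigma_k\le5L.\tag{3.2}$$

If $z_k<1/n$, then (3.2) holds because $\Sigma_k\le n$.

We have $z_0\le m=\Phi_0$. For $1\le k\le k_0$ we have $\Phi_{k-1}\ge1$ and $\Phi_k^2=L\Phi_{k-1}$. By (3.2) and induction,

$$z_k^2\le5L(1+z_{k-1})\le35L\Phi_{k-1}=35\Phi_k^2.$$

This proves statement 1. In particular $z_{k_0}\le12L$.

Now let $k=k_0+s$ with $s\ge1$. We claim that

$$z_{k_0+s}\le\max\{1,\,25L/s\}.\tag{3.3}$$

We may assume $z_k\ge1$, so that $z_j\ge1$ for all $j\le k$. Put $u_j=\sqrt{5L\Sigma_j}$. Then (3.2) reads $z_j\le5L/u_j$, and $u_{k_0+1}^2\ge5L/(1+12L)\ge5/13$. For $k_0<j<k$,

$$u_{j+1}^2\ge u_j^2+\frac{5L}{2z_j}\ge u_j^2+\frac{u_j}2\ge\Big(u_j+\frac15\Big)^2,$$

where the last step uses $u_j\ge2/5$. Hence $u_k\ge s/5$, which proves (3.3).

If $s\le60L$, then (3.3) gives $\varphi(z_k)\le z_k\le60L/s$. If $s>60L$, then (3.3) gives $z_j\le1$ for at least $s/2$ indices $j<k$. In that case $\Sigma_k\ge s/4$, and (3.2) gives $\varphi(z_k)\le z_k^2\le20L/s$. Together with statement 1, this shows that $\varphi(z_k)\le60\Phi_k$ for all $1\le k\le n$.

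If $\alpha_k\le1/2$, statement 2 now follows from Lemma 2.1(4). If $\alpha_k>1/2$, then (3.1) and Lemma 2.1(2) give $n^{-3}\le q_k(\alpha_k)\le(1-\alpha_k)^{mk}$. Using $C_m(\tau)\le(2\tau)^m$ for $\tau\ge1$, we obtain

$$p_k(0)\le\Big(\frac4{1-\alpha_k}\Big)^m\le(1-\alpha_k)^{-3m}\le n^{9/k}\le e^{9\Phi_k}.\qquad∎$$

### 3.2. From the cut to the condition number

*Proof of Theorem 1.1.* We have $\|S_\ell^{-1}\|\le\|\Omega\|_F\,\|(X_\ell^T\Omega)^{-1}\|$. By Markov's inequality and (2.4), both factors are at most $n^{3/2}$ with probability at least $1-4/n$. Assume that this is so.

The range of $V_0$ then contains a vector $x_1+v$ with $X_\ell^Tv=0$ and $\|v\|\le n^3$. Applying $q_k(A)$ to it shows that $\|V_k^Tx_1\|^{-2}\le1+n^6q_k(\lambda_1)^{-2}$. Lemma 2.2 and Proposition 3.1 give

$$0\le\log\frac{\widehat\kappa_k}{\kappa_k}\le420\,\Phi_k+\frac12\log\Big(1+\frac{n^6}{q_k(\lambda_1)^2}\Big).\tag{3.4}$$

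If $1\le k\le k_0+1$, the last term is at most $4L\le4\Phi_k$, and we are done.

Let $s=k-k_0\ge2$. Since $\kappa_k\ge1$, we may assume $\log\widehat\kappa_k>852\,\Phi_k$. There are at least $s/3$ indices $j$ with $k_0+s/2\le j<k$. For each of them $\Phi_j\le2\Phi_k$ and $p_j(\lambda_1)\ge\widehat\kappa_k$, so $p_j(\lambda_1)/p_j(0)\ge e^{12\Phi_k}$. The other factors of $q_k(\lambda_1)$ are at least one. Thus $q_k(\lambda_1)\ge e^{4s\Phi_k}=n^4$, and the last term of (3.4) is at most $n^{-2}\le\Phi_k$. ∎

*Remark.* Randomness was used only to bound $\|S_\ell^{-1}\|$. The conclusion holds for any start with $\|S_\ell^{-1}\|\le n^3$, including one inherited from a previous eigenproblem.

## 4. Test matrices that attain the bound

We now construct spectra on which the cut descends as slowly as Proposition 3.1 allows. We first compute their condition numbers, then show that the record and the probes do not reveal them, and finally treat the later iterations. Throughout, (1.2) holds, $n$ is large, and $A$ is diagonal with $\lambda_1=0$ and $\lambda_n=\beta=1$.

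For an eigenvalue $\mu$ of multiplicity $N(\mu)$, let $\Omega_\mu$ consist of the corresponding rows of $\Omega$. The matrices $W_\mu=\Omega_\mu^T\Omega_\mu\sim\mathcal W_\ell(N(\mu))$ are independent, and we set

$$M(f)=\Omega^Tf(A)\Omega=\sum_\mu f(\mu)W_\mu.\tag{4.1}$$

Put $w_j=q_j^2$. By induction $q_j(A)\Omega=V_jT_j$, where $T_j$ is the upper triangular Cholesky factor of $M(w_j)$. Therefore

$$V_j^Tf(A)V_j=T_j^{-T}M(fw_j)T_j^{-1},\qquad R_0=T_0,\qquad R_{j+1}=p_j(0)\,T_{j+1}T_j^{-1}.\tag{4.2}$$

In particular $\kappa_k=\operatorname{cond}(T_{k+1}T_k^{-1})$. Also, for some unit vector $y$, the cut $\alpha_j$ is the mean of the distinct eigenvalues $\mu$ with *weights* $w_j(\mu)\,y^TW_\mu y$.

Our matrices have $O(\log L)$ distinct eigenvalues. By (2.3) with $u=n^{1/20}$, with high probability

$$\|W_\mu/N(\mu)-I\|\le n^{-1/30}\qquad\text{whenever }N(\mu)\ge n^{1/5}.\tag{4.3}$$

### 4.1. A cascade of clusters

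Fix a depth $r$ with $1\le r\le k_0-6$. Then $\Phi_r>2^{32}L$ and $r\le\log_2\log_2n$. Set $b_0=0$ and $\xi_0=m$, and define

$$b_j=\frac L{500\,(r+1-j)^2},\quad\xi_j=\sqrt{b_j\xi_{j-1}}\quad(1\le j\le r),\qquad\delta_j=\frac{\xi_j^2}{m^2}\quad(0\le j\le r).$$

We have $\sum_jb_j\le L/300$ and $\min_{j\ge1}b_j\to\infty$. The inequality $i\le2^{i-1}$ gives $\prod_{i\ge1}i^{2^{1-i}}\le4$, so

$$\xi_r=m^{2^{-r}}\Big(\frac L{500}\Big)^{1-2^{-r}}\prod_{i=1}^ri^{-2^{1-i}}\ge\frac{\Phi_r}{2000}\ge10^6L.\tag{4.4}$$

Since $\xi_{j-1}/\xi_j=\xi_j/b_j$, downward induction gives $\xi_{j-1}\ge10^6\xi_j$.

For $0\le j\le r$, *cluster $j$* consists of the $d+1$ *nodes* $\delta_j(1-a/L)$, $a=0,\dots,d$. They lie in $[\delta_j/2,\delta_j]$. Each is an eigenvalue of multiplicity $N_j$, where

$$N_0=\lfloor n/(d+2)\rfloor,\qquad N_j=\lceil e^{7b_j}\rceil N_{j+1}\quad(1\le j<r),\qquad N_r=\lceil n^{1/2}\rceil.$$

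Thus $N_1\le2^rn^{1/2+7/300}\le n^{3/5}$. We add at most $2n^{2/5}$ *hidden* eigenvalues in $[0,\delta_r/4]$, to be specified later. Finally, we increase the multiplicity of the node $1$ until the order of the matrix is $n$.

The multiplicities are chosen so that cluster $j$ dominates iteration $j$ and is then removed by $p_j$. Call a cut $\alpha_j$ *regular* if $\delta_j/2\le\alpha_j\le2\delta_j$ and $\alpha_j<1$.

**Lemma 4.1.** *Let $1\le j\le r+1$, and let $\alpha_0,\dots,\alpha_{j-1}$ be any regular cuts. Then:*

1. *$w_j(\lambda)\ge\exp(-6m^2\lambda/\xi_{j-1})$ for $0\le\lambda\le\delta_{j-1}/4$. In particular, if $j\le r$, then $w_j\ge e^{-6b_j}$ on cluster $j$.*
2. *$w_j\le e^{-\xi_i/2}$ on cluster $i$, for every $i<j$.*

*Proof.* Regularity gives $\xi_i/\sqrt2\le z_i\le\sqrt2\,\xi_i$. Statement 1 follows from Lemma 2.1(3), because $4\sum_{i<j}1/z_i\le6/\xi_{j-1}$ and $m^2\delta_j/\xi_{j-1}=b_j$. On cluster $i$, (2.2) and Lemma 2.1(2) give

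$$|q_j|\le\frac{p_i(\delta_i/2)}{p_i(0)}\le\exp\Big(-\frac{\xi_i^2/2}{1+\sqrt2\,\xi_i}\Big)\le e^{-\xi_i/4}.\qquad∎$$

The bound $w_j\ge e^{-6b_j}$ also holds for $j=0$, since $w_0=1$.

**Lemma 4.2.** *With high probability, the cuts $\alpha_0,\dots,\alpha_r$ are regular, $\alpha_j=(1+o(1))\delta_j$ uniformly in $j\le r$, and $\operatorname{cond}(T_r)=1+o(1)$.*

*Proof.* Assume (4.3), and assume that the matrices $W_\mu$ of the hidden eigenvalues have a sum of norm at most $3n^{2/5}$. By (2.3) this holds with high probability. Suppose that the cuts before $\alpha_j$ are regular, and compare the weights that define $\alpha_j$.

- Cluster $j$ has weight at least $N_je^{-6b_j}$, by Lemma 4.1(1).
- The eigenvalues below it have total weight $O(N_{j+1})$ if $j<r$, and $O(n^{2/5})$ if $j=r$. By the choice of the multiplicities, this is $o(N_je^{-6b_j})$.
- The eigenvalues above it have total weight at most $2ne^{-\xi_r/2}\le n^{-10}$, by Lemma 4.1(2), whereas $\delta_j\ge n^{-2}$.

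Hence $\alpha_j=(1+o(1))\delta_j$. Since $\alpha_j<1$, this cut is regular too.

For the last claim, (4.3) shows that the nodes contribute $\sigma(I+o(1))$ to $M(w_r)$, with a scalar $\sigma\ge N_re^{-6b_r}\ge n^{0.48}$. The hidden eigenvalues contribute a matrix of norm at most $3n^{2/5}$. ∎

### 4.2. Three matrices and their condition numbers

Take $r=k$. Let $A_h$ be the cascade whose only hidden eigenvalue is $0$, with multiplicity $h$, and set

$$A^{\rm ill}=A_{\ell-1},\qquad A^{\rm fair}=A_\ell,\qquad A^{\rm well}=A_{\ell\lceil L\rceil}.$$

The matrix that belongs to the hidden eigenvalue is $W_0\sim\mathcal W_\ell(h)$.

*Proof of Theorem 1.3(1).* We work on the event of Lemma 4.2. By Lemma 2.1(4) and (4.4),

$$\log|\rho_1|^m\ge\log\widehat\kappa_k\ge\xi_k/2\ge\Phi_k/4000.$$

In particular $\widehat\kappa_k\ge n^{10^5}$.

Every node is at least $(1-o(1))\delta_k$, and $\alpha_k=(1+o(1))\delta_k\le1/2$. For a node $\mu\le\alpha_k$, formula (2.1) gives

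$$\log p_k(\mu)\le2m\sqrt{2(\alpha_k-\mu)}=o(\xi_k).$$

At the other nodes $|p_k|\le1$. Hence $w_{k+1}\le\widehat\kappa_k^{-2+o(1)}$ at all nodes, and

$$M(w_{k+1})=W_0+E,\qquad E\succeq0,\qquad\|E\|\le2n\,\widehat\kappa_k^{-2+o(1)}\le\widehat\kappa_k^{-1.99}.$$

Since $\operatorname{cond}(T_k)=1+o(1)$, we have $\kappa_k^2=(1+o(1))\operatorname{cond}(W_0+E)$. There are three cases.

- If $h=\ell-1$, then $W_0$ is singular, and $\|W_0\|\ge1/n$ with high probability. Thus $\kappa_k^2\ge\widehat\kappa_k^{1.99}/(2n)\ge(2\widehat\kappa_k)^{1.98}\ge|\rho_1|^{1.98m}$.
- If $h=\ell$, then (2.3) and (2.4) show that $\|W_0\|$ and $\|W_0^{-1}\|$ are at most $\ell L^{2/3}$ with high probability. Thus $\kappa_k\le\ell L$.
- If $h=\ell\lceil L\rceil$, then (2.3) with $u=L^{1/4}$ gives $W_0=h(I+o(1))$ with high probability. Thus $\kappa_k=1+o(1)$. ∎

*Remark.* Proposition 3.1 gives the gap-free rate

$$\frac{\alpha_k-\lambda_\ell}{\beta-\lambda_\ell}\le36\Big(\frac Lm\Big)^{2-2^{1-k}}\qquad(1\le k\le k_0).$$

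By Lemma 4.2 and (4.4), $A^{\rm well}$ attains it up to a constant for $k\le k_0-6$. Under (1.2), reaching the level $O((L/m)^2)$ therefore takes $k_0-O(1)$ filters in the worst case. This is the level that $m$ Lanczos steps reach for an extreme eigenvalue [9].

### 4.3. What the record and the probes reveal

By (4.2), the record is determined by the matrices $M(\lambda^aw_j)$ with $0\le a\le d$ and $0\le j\le k$. The contribution of $W_0$ to each of them is small, but an estimator could combine them so that the contributions of the nodes cancel. The next lemma rules this out.

**Lemma 4.3.** *Let $\alpha_0,\dots,\alpha_{k-1}$ be any regular cuts. Let $\mathcal F$ be the span of the $D=(k+1)(d+1)$ polynomials $\lambda^aw_j$, with $0\le a\le d$ and $0\le j\le k$. Then:*

1. *These polynomials are linearly independent as functions on the $D$ nodes.*
2. *Every $f\in\mathcal F$ satisfies $|f(0)|\le2n^{1/40}\max_{\text{nodes}}|f|$.*

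*Proof.* Let $f=\sum_jg_jw_j$ with $\deg g_j\le d$. Let $F$ be the maximum of $|f|$ on the nodes, let $u_j$ be the maximum of $|g_j|$ on cluster $j$, and put $U=\sum_ju_j$. The nodes of cluster $j$ are spaced $\delta_j/L$ apart, so Lagrange interpolation gives

$$|g_j(\lambda)|\le Bu_j\max\{1,\lambda/\delta_j\}^d\quad(\lambda\ge0),\qquad B=(d+1)L^d.$$

In particular $|f(0)|\le BU$.

Consider $f$ on cluster $j$. For $i<j$ we have $|g_iw_i|\le Bu_i$ there. For $i>j$ we have $\delta_j/\delta_i\le\xi_j^2$, so Lemma 4.1(2) and $\xi_j\ge10^6L$ give

$$|g_iw_i|\le B\xi_j^{2d}e^{-\xi_j/2}u_i\le u_i/n.$$

Since $w_j\ge e^{-6b_j}$ on cluster $j$, it follows that

$$u_j\le e^{6b_j}s_j,\qquad\text{where}\quad s_j=F+\frac Un+B\sum_{i<j}u_i.$$

Thus $s_{j+1}\le2Be^{6b_j}s_j$. As $(2B)^{k+1}=n^{o(1)}$ and $6\sum_jb_j\le L/50$,

$$BU\le s_{k+1}\le n^{1/40}(F+U/n).$$

Absorbing the last term gives $BU\le2n^{1/40}F$, which proves statement 2. If $F=0$, then $U=0$ and every $g_j$ vanishes. This proves statement 1. ∎

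The cuts depend on the data, so the measurements $M(\lambda^aw_j)$ are adaptive. To compare different laws, we define these measurements for arbitrary symmetric matrices $W_\mu$, using the last expression in (4.1). Let $\alpha_j$ be the largest eigenvalue of the pencil $(M(\lambda w_j),M(w_j))$, provided that $M(w_j)$ is positive definite and this eigenvalue is a regular cut. Otherwise set $\alpha_j=\delta_j/2$.

These cuts are always regular. By Lemma 4.2, for $A_h$ they agree with the true cuts with high probability. Let $\mathcal D$ be the resulting list of the $D$ matrices $M(\lambda^aw_j)$.

**Proposition 4.4.** *For each of the three values of $h$, the pair $(\mathcal D,W_0)$ is at total variation distance $o(1)$ from a pair $(\mathcal D^*,W_0)$. Here $\mathcal D^*$ is independent of $W_0$, and its law does not depend on $h$.*

*Proof.* We first make two changes to the matrices $W_\mu$ of the nodes.

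The three multiplicities of the node $1$ differ by at most $\ell\lceil L\rceil$, and all are at least $N_0$. Replace them by the smallest of the three. By Lemma 2.4 with $t=\ell$, each unit change costs $O(\sqrt{\ell/n})$ in total variation, so the total cost is $o(1)$. The numbers $N(\mu)$ at the nodes no longer depend on $h$.

Next, at every node replace $W_\mu$ by $N(\mu)I+\sqrt{N(\mu)}\,Z_\mu$, with independent GOE matrices $Z_\mu$. By Lemma 2.3 the total divergence is $O(D\ell^3n^{-1/2})=o(1)$. It remains to prove the claim in this Gaussian model.

By Lemma 4.3(1), the form

$$\langle f,g\rangle=\sum_{\text{nodes }\mu}N(\mu)f(\mu)g(\mu)$$

is an inner product on $\mathcal F$. List the polynomials $\lambda^aw_j$ in order of increasing $j$, and apply the Gram–Schmidt process to obtain $e_1,\dots,e_D$. Since $N(\mu)\ge n^{1/2}$, Lemma 4.3(2) gives $f(0)^2\le n^{-2/5}\langle f,f\rangle$ on $\mathcal F$. Taking $f=\sum_se_s(0)e_s$ yields, for every outcome,

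$$\sum_{s=1}^De_s(0)^2\le n^{-2/5}.\tag{4.5}$$

Define the observations

$$O_s=M(e_s)-\langle e_s,1\rangle I=e_s(0)\,W_0+\sum_{\text{nodes }\mu}\sqrt{N(\mu)}\,e_s(\mu)\,Z_\mu.$$

The polynomial $w_j$ depends only on measurements with an index smaller than $j$. Hence $e_s$ is determined by $O_1,\dots,O_{s-1}$, and $\mathcal D$ is recovered from $O_1,\dots,O_D$ by a recursion that does not involve $h$.

The coefficient vectors $(\sqrt{N(\mu)}\,e_s(\mu))_\mu$ are orthonormal. Conditioning on $W_0,O_1,\dots,O_{s-1}$ fixes the components of the family $(Z_\mu)$ along the first $s-1$ of these vectors. By rotation invariance and induction on $s$, its components in the orthogonal complement remain independent GOE matrices. The conditional law of $O_s$ is thus that of $e_s(0)W_0+Z$.

Compare this with the law under which $O_1,\dots,O_D$ are independent GOE matrices, independent of $W_0$. By the chain rule and (4.5), the divergence between the two joint laws of $(W_0,O_1,\dots,O_D)$ is

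$$\frac14\,\mathbb E\Big[\|W_0\|_F^2\sum_se_s(0)^2\Big]\le\frac{\ell h(h+\ell+1)}{4n^{2/5}}=O(n^{-1/10}L^2).$$

Let $\mathcal D^*$ be the result of applying the same recursion to the independent GOE matrices. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1.3(2) and (3).* With high probability the record is obtained from $\mathcal D$ by (4.2), in a way that does not depend on $h$. Statement 2 follows from Proposition 4.4.

Let $g$ be any polynomial. By Lemma 4.3(1), a unique $\tilde g\in\mathcal F$ agrees with $g$ at the nodes. The only other eigenvalue is $0$, so

$$M(g)=M(\tilde g)+\big(g(0)-\tilde g(0)\big)W_0.$$

Both $\tilde g$ and $M(\tilde g)$ are determined by $\mathcal D$. Take $g=fw_k$ and use (4.2). It follows that the whole answer to a probe with $y$ can be computed from $\mathcal D$ and the single product $W_0T_k^{-1}y$.

Thus one procedure, the same for all $h$, reproduces the transcript with high probability from $\mathcal D$ and $t$ adaptive products with $W_0$. We let it stop if some $M(w_j)$ is not positive definite. Replacing $\mathcal D$ by $\mathcal D^*$ changes the law of its output by $o(1)$. After this replacement, $\mathcal D^*$ is merely part of the procedure's own randomness. Lemma 2.4 with $N=\ell$ bounds the distance between the cases $h=\ell$ and $h=\ell-1$ by

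$$\sqrt{\frac t{4(\ell-t)}}\le\sqrt{\frac t{2\ell}}.\qquad∎$$

*Proof of Corollary 1.4.* Let $\tilde\kappa$ be the output, and recall that $|\rho_1|$ is a function of the record. For statement 1, apply Theorem 1.3(1) and (2) to the event $\tilde\kappa\ge|\rho_1|^{0.99m}$.

For statement 2, consider the event $\tilde\kappa\ge|\rho_1|^{m/2}$. Its probabilities for $A^{\rm ill}$ and $A^{\rm fair}$ differ by at most $1/2+o(1)$. Either it fails for $A^{\rm ill}$ with probability at least $1/4-o(1)$, or it holds for $A^{\rm fair}$ with at least that probability. On the event of Theorem 1.3(1) we have $\ell L\le|\rho_1|^{0.01m}$. In both cases the error factor is therefore at least $|\rho_1|^{0.49m}\ge\exp(\Phi_k/10^4)$. ∎

### 4.4. The later iterations

After the cascade is exhausted, one more eigenvalue is enough to hold the cut in place.

*Proof of Theorem 1.5.* Take $d=2$. For $k\le k_0-6$ the matrix $A^{\rm well}$ has the required property, so let $k\ge k_0-5$. Put $j_0=k_0-5$ if $k_0\ge7$, and $j_0=0$ otherwise. Define $\varepsilon$, $\xi>0$ and $\delta$ by

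$$\varepsilon=\frac L{1000\,(k-j_0+1)},\qquad\varphi(\xi)=\varepsilon,\qquad\delta=\frac{\xi^2}{m^2}.$$

If $k>k_0$, then $k-j_0+1\le8(k-k_0)$. If $k\le k_0$, then $k-j_0+1\le7$ and $\Phi_k\le2^{32}L$. In both cases $\varepsilon$ is at least an absolute constant times $\Phi_k$. Also $\sqrt\varepsilon\le\xi\le1+\varepsilon\le L/100$, so $n^{-3}\le\delta\le10^{-4}$.

The matrix is chosen as follows.

- If $k_0\ge7$, take the cascade of depth $r=k_0-6$. Its hidden eigenvalues are $0$, with multiplicity $\lceil n^{1/5}\rceil$, and $\delta$, with multiplicity $\lceil n^{2/5}\rceil$.
- If $k_0\le6$, take $0$ and $1$ with multiplicity $\lceil n^{1/5}\rceil$ each, and let all other eigenvalues equal $\delta$. Here $m\le2^{64}L$, so $\delta\ge n^{-1/20}$.

Assume (4.3) and, in the first case, the conclusion of Lemma 4.2. We show by induction that

$$w_j(\delta)\ge n^{-1/20}e^{-30\varepsilon(j-j_0)}\ge n^{-1/10}\qquad(j_0\le j\le k).\tag{4.6}$$

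For $j=j_0$ this follows from Lemma 4.1(1) and (4.4) in the first case, and from $w_0=1$ in the second.

Suppose that (4.6) holds for $j$, and consider the weights that define $\alpha_j$. The weight at $0$ is at most $2n^{1/5}$, and the weight at $\delta$ is at least $n^{3/10}/2$. In the first case, the total weight above $\delta$ is at most $n^{-10}$, by Lemma 4.1(2) and $w_j\le w_{j_0}$. In the second case it is at most $2n^{1/5}$, while the weight at $\delta$ is at least $n^{9/10}/4$. In both cases the weight above $\delta$ is at most $\delta$ times the weight at $\delta$. Hence

$$(1-4n^{-1/10})\,\delta\le\alpha_j\le2\delta.\tag{4.7}$$

Since $\xi^2=\varepsilon(1+\xi)\le\varepsilon L\le L^2$, statements 1 and 4 of Lemma 2.1 give

$$p_j(\delta)^2\ge1-20\,\xi^2n^{-1/10}\ge e^{-2\varepsilon},\qquad p_j(0)^2\le e^{14\varphi(\sqrt2\,\xi)}\le e^{28\varepsilon}.$$

Thus $w_{j+1}(\delta)\ge e^{-30\varepsilon}w_j(\delta)$, which completes the induction.

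By (4.7) for $j=k$ and Lemma 2.1(4), we have $\log\widehat\kappa_k\ge\varphi(\xi/\sqrt2)\ge\varepsilon/2$. On the other hand, (4.3) applies to every eigenvalue. The matrices $M(w_k)$ and $M(w_{k+1})$ are nonnegative combinations of the $W_\mu$, so both have condition number $1+O(n^{-1/30})$. As $k\le n^{1/40}$, this gives $\log\kappa_k=O(n^{-1/30})=o(\varepsilon)$. Therefore $\log(\widehat\kappa_k/\kappa_k)\ge\varepsilon/3$. ∎

## 5. Summary and conclusions

For iteration (1.1), under (1.2) and for $1\le k\le n^{1/40}$, the worst-case value of $\log(\widehat\kappa_k/\kappa_k)$ is of order $\Phi_k$. The ratio becomes polynomial in $n$ after about $\log_2\log_2(m/\log n)$ iterations, and it falls below two after $\Theta(\log n)$ iterations. This agrees qualitatively with the experiments of [5], where the estimate is loose at first and close afterwards.

For $k\le k_0-6$ the looseness cannot be removed by a better formula. Whether the filtered block is well or badly conditioned can depend on whether one eigenvalue has multiplicity $\ell$ or $\ell-1$. The solver's record and $\ell/2$ products with the Gram matrix do not decide this reliably, whereas $\ell$ products give the condition number exactly.

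The lower bound does not apply to estimators that read the entries of the filtered block, for example through column norms or a random sketch. For $k>k_0-6$ we have proved a lower bound only for the estimate of [5], and we do not know whether another estimator does better there. Degree optimization, locking and rounding errors are not covered.
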